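# Local Reconstruction of Low-Rank Matrices with Near-Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the *local reconstruction of a low-rank matrix*, a problem posed by David, Goldenberg and Krauthgamer (Random Structures & Algorithms, 2017). The input is a matrix $M$ over a field $\mathbb F$ that is $\epsilon$-close in Hamming distance to rank $d$. The goal is to give entrywise access to a nearby matrix of rank at most $d$, reading a number of entries that is independent of the dimensions of $M$. Their algorithm achieves distance $O(\sqrt{d\epsilon})$.

Our main result reduces the distance to $(1+\gamma)\epsilon$, for every field and every $\gamma\in(0,1]$. The preprocessing reads $\mathrm{poly}(d/\gamma)\cdot\tilde O(1/\epsilon)$ entries, and each output entry needs $O(d/\gamma^2)$ more. We show that $d/\gamma^2$ is the optimal order over every fixed field.

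We also give a faster algorithm that achieves distance $O(d\epsilon)$. It reads $\tilde O(d/\epsilon)$ entries in preprocessing and $2d$ per output entry, and it matches or improves every parameter of the earlier theorem.

**Key words:** Sublinear-time algorithms, local reconstruction, low-rank approximation, matrix rigidity, sparsification.

## 1 Introduction

Consider a huge matrix

$$M=\tilde M+E,$$

where $\tilde M$ has low rank and $E$ is sparse adversarial noise. We would like to work with a low-rank version of $M$, but cannot afford to read all of it. The local reconstruction framework of Saks and Seshadhri [SS10] asks for a procedure that produces any requested entry of one such version after inspecting a few entries of the input.

David, Goldenberg and Krauthgamer [DGK17] showed that this is possible over every field, at the price of an output that may be much farther from $M$ than $\tilde M$ is. We show that this loss can be made arbitrarily small, and determine how many entries must be read to do so.

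### 1.1 Matrix Reconstruction

Write $\Delta(A,B)$ for the fraction of entries in which $A$ and $B$ differ, and call the two matrices *$\epsilon$-close* if this fraction is at most $\epsilon$. Throughout, $d\ge1$ and $\epsilon,\gamma\in(0,1]$, and $\tilde O(f)$ hides factors polylogarithmic in $f$.

**Definition 1.1 (Local Reconstruction [DGK17]).** A *local $\epsilon'$-reconstructor* receives $d$, $\epsilon$ and access to $M\in\mathbb F^{n\times m}$, and has two phases.

1. The randomized *preprocessing phase* reads at most $q_{\rm prep}$ entries, takes time $t_{\rm prep}$, and stores a data structure of $s$ words.
2. The deterministic *query phase* is given $(i,j)$ and returns a value $M'_{i,j}$. It uses the data structure without changing it, reads at most $q_{\rm query}$ entries, and takes time $t_{\rm query}$.

The parameters may not depend on $n,m$. The matrix $M'$ must always have rank at most $d$. If $M$ is $\epsilon$-close to a matrix of rank at most $d$, then $\Delta(M,M')\le\epsilon'$ must hold with probability at least $2/3$.

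The main theorem of [DGK17] gives $\epsilon'=O(\sqrt{d\epsilon})$ with $q_{\rm query}=2d$, with $s,t_{\rm query}=O(d^2)$, and with

$$q_{\rm prep}=\tilde O\big(\sqrt{d/\epsilon^3}\big),\qquad t_{\rm prep}=\tilde O\Big(\tfrac1\epsilon\big(\tfrac{(8e)^2\ln^2d}{d\epsilon}\big)^d\Big).$$

Its authors suspected that the factor $d$ in $\epsilon'$ is unavoidable when $q_{\rm query}=O(d)$, and raised the possibility of removing the square root. We settle both points.

**Theorem 1.2 (Main Theorem).** *Over every field $\mathbb F$ and for every $\gamma\in(0,1]$, there is a local $(1+\gamma)\epsilon$-reconstructor with*

$$q_{\rm prep}=\mathrm{poly}(d/\gamma)\cdot\tilde O(1/\epsilon),\quad s=O(d^2/\gamma^2),\quad q_{\rm query}=O(d/\gamma^2),\quad t_{\rm query}=(2/\gamma)^{O(d)}.$$

*If $\mathbb F$ is finite, then $t_{\rm prep}=\frac1\epsilon\big(\frac{|\mathbb F|^d}{\gamma}\log\frac2\epsilon\big)^{O(d/\gamma^2)}$.*

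**Theorem 1.3.** *Let $\ell=\max\{2,\lceil\log_2\frac1{d\epsilon}\rceil\}$. Over every field there is a local $O(d\epsilon)$-reconstructor, succeeding with probability at least $0.95$, with*

$$q_{\rm prep}=O(d\ell^3/\epsilon),\quad t_{\rm prep}=\ell^{O(d)}/\epsilon,\quad s=O(d^2),\quad q_{\rm query}=2d,\quad t_{\rm query}=O(d^2).$$

**Theorem 1.4.** *Let $d\ge441$, $\gamma\le1/4000$ and $\epsilon\le\gamma/(72d)$. Every local $(1+\gamma)\epsilon$-reconstructor over $\mathbb F$ has $q_{\rm query}=\Omega(d/\gamma^2)$, whatever its other parameters. The implied constant is absolute if $\mathbb F$ is infinite, and depends on $|\mathbb F|$ otherwise.*

Three remarks are in order. First, taking $\gamma=1$ in Theorem 1.2 gives error $2\epsilon$ with $O(d)$ queries, so the factor $d$ is not necessary. The theorem also remains meaningful for $\epsilon>1/d$, where the earlier bound is vacuous.

Second, Theorem 1.3 is at least as good as the theorem of [DGK17] in all parameters at once, up to constant factors. This holds whenever $d\epsilon$ is below an absolute constant, and otherwise the zero matrix satisfies both theorems. Error $O(d\epsilon)$ was obtained in [DGK17] only for inputs that are $\Omega(1)$-far from rank $d-1$.

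Third, Theorem 1.2 pays for its accuracy in computation. Its query time is exponential in $d$. Over an infinite field, one preprocessing step solves systems of polynomial equations and inequations over $\mathbb F$. We treat this step as an oracle and claim no bound on $t_{\rm prep}$ there. Some such step is to be expected, since the distance to low rank can drop by a factor of nearly $3/2$ over an extension field [BK21]. Theorem 1.3 needs only field operations.

**Potential Applications.** After preprocessing, both factors of $M'$ in Theorem 1.2 can be written down by reading $O((n+m)d/\gamma^2)$ entries. The left factor spans a subspace whose average distance from the columns of $M$ is at most $(1+\gamma)\epsilon$. The improved error therefore carries over to subspace reconstruction under Hamming distance.

**Related Work.** We are not aware of an earlier improvement on [DGK17] in the local model. Without locality, the problem is called $\ell_0$ low-rank approximation. In time $(nm)^{O(d)}$ it can be approximated within $O(d)$ over $\mathbb F_2$ [DHJ+18] and within $O(d^2)$ over $\mathbb R$ [BKW17]. For fixed $d$ there are approximation schemes over small finite fields [BBB+19, FGL+20] and over $\mathbb R$ [CFG+24]. All these algorithms read a number of entries that grows with $n$ and $m$, as does the sublinear rank-one algorithm of [BKW17]. The rank testers of [LWW14, BLWZ19, Par26] have dimension-free query complexity, but their positive instances are noiseless.

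### 1.2 Technical Contribution

Theorem 1.3 keeps the output format of [DGK17], namely $M'=M_{[n],C}(M_{R,C})^{-1}M_{R,[m]}$. Their analysis requires $M_{R,C}$ to be free of noise. We allow noise there, and give each column a score that measures the damage it can cause. In a basis of minimum score, every column is expressed by columns whose score is no larger than its own. The total error is then proportional to the average score. The rows are found using rectangles of geometrically varying shapes, a sampling pattern taken from [LWW14, BLWZ19].

For Theorem 1.2 we fit each row to a small weighted set of columns, as in the approximation schemes of [BBB+19, FGL+20]. We then fit each column to a small set of *already fitted* rows. Our main lemma shows that $O(d/\gamma^2)$ columns serve all rows together, over any field. It resembles code sparsification [KPS24, BKMT26] and active least-squares regression [CP19], but must handle arbitrarily many cosets of a code under Hamming loss.

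As in [Tal90, RR26], the lemma is proved by repeatedly discarding a constant fraction of the coordinates. To decide which coordinates to protect, we use unions of error sets of random rows. These have VC-dimension at most $d$, regardless of the weights and of the number of rows in the union.

## 2 Preliminaries

We write $M_{R,C}$ for the submatrix with rows $R$ and columns $C$. For a vector or matrix $x$, the number of nonzero entries is $\|x\|$ and their fraction is $\mathrm{wt}(x)$. Random rows and columns are drawn uniformly and independently, and repetitions count as distinct copies. Field operations and random draws take unit time. A word holds an index, a field element, or an integer of magnitude $O(\log\frac{2d}{\gamma\epsilon})$.

**Fact 2.1.** *Let $x_1,x_2,\dots$ be i.i.d. vectors in a space of dimension at most $d$, and let $p(a)=\Pr[x_{a+1}\notin\mathrm{span}(x_1,\dots,x_a)]$. Then $p$ is non-increasing and $\sum_{a\ge0}p(a)\le d$. Hence $p(a)\le d/(a+1)$.*

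Indeed, the sum is the expected number of times the span grows. We also use three known results.

**Fact 2.2 (Relative deviations [AST93]).** *Let $\mathcal H$ be a family of events in a finite probability space with measure $\mu$, having at most $\Pi$ distinct traces on any $2t$ points. Let $\hat\mu$ be the empirical measure of $t$ independent samples, and let $x>0$. With probability at least $1-4\Pi e^{-xt/4}$, all $H\in\mathcal H$ satisfy $\mu(H)\le\hat\mu(H)+\sqrt{x\mu(H)}$, and hence $\mu(H)\le2\hat\mu(H)+x$.*

**Fact 2.3 (Chaining and contraction; see [Ver18, Chapters 6 and 8]).** *There is an absolute constant $\kappa$ with the following property. Let $\mathcal F$ be a family of VC-dimension at most $d$ on at most $p$ points, let $a_j\in[0,1]$, and let $\sigma_j$ be independent uniform signs. Then $\mathbb E\max_{X\in\mathcal F}|\sum_{j\in X}a_j\sigma_j|\le\kappa\sqrt{dp}$.*

**Fact 2.4 (Zero patterns [RBG01]).** *Consider $p$ polynomials of degree at most $r$ in $v$ variables over any field. The set of polynomials that vanish at a point takes at most $(pr+1)^v$ values as the point varies.*

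Finally, we use a partition from [APY09]. To *peel* vectors $x_1,\dots,x_N$ of rank at most $r$, let $B_1$ index a basis, let $B_2$ index a basis of the remaining vectors, and so on. Put $\mathrm{lev}(j)=t$ if $j\in B_t$, and $\mathrm{lev}(j)=N$ if $x_j=0$. Then $B_t$ spans $x_j$ for every $t\le\mathrm{lev}(j)$. Since $|B_t|\le r$,

$$\sum_j\frac1{\mathrm{lev}(j)}\le r(1+\ln t_0)+\frac N{t_0}\qquad\text{for every }t_0\in[N].\tag{1}$$

To compute the partition, insert each vector into the first set that does not span it. The spans stay nested, so binary search needs $O(N\log N)$ span tests in total.

## 3 Local Reconstruction of Low-Rank Matrices

### 3.1 Reconstruction from a Core

We start with Theorem 1.3, which is a subroutine of the main algorithm. Assume $d\epsilon\le1/4$, since otherwise we may output zero. Write $M=\tilde M+E$ with $\mathrm{rank}(\tilde M)\le d$ and $\mathrm{wt}(E)\le\epsilon$.

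**Definition 3.1 (following [DGK17]).** A *core* is a pair $(R,C)$ with $|R|=|C|\le d$ and $M_{R,C}$ invertible. Its *error* is the distance from $M$ to $M_{[n],C}(M_{R,C})^{-1}M_{R,[m]}$. The empty core represents the zero matrix.

The data structure consists of $R$, $C$ and $(M_{R,C})^{-1}$, which gives the stated $s$, $q_{\rm query}$ and $t_{\rm query}$. Below, $c_1,c_2,c_3$ are sufficiently large constants, chosen in this order.

**Algorithm 1 (Preprocessing for Theorem 1.3).**

1. For $l=0,\dots,\ell$, draw a list $I_l$ of $a_l=2^ld$ rows and a list $J_l$ of $\lceil2^{-l}/\epsilon\rceil$ columns. Find a row basis $R_l\subseteq I_l$ of $M_{I_l,J_l}$. Let $\mathcal R=\bigcup_lR_l$.
2. Draw a list $J$ of $L=\lceil c_1\ell/\epsilon\rceil$ columns, and peel the vectors $M_{\mathcal R,j}$, $j\in J$. For $h\ge0$ let $G_h=\bigcup_{2^h\le t<2^{h+1}}B_t$.
3. Form a set $\mathcal C$ as follows. For each $h$, include a uniformly random one of the $2^h$ (possibly empty) sets that make up $G_h$, and call it $B^{(h)}$. Also include each element of $G_h$ independently with probability $2^{-h}$.
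4. Draw a list $T$ of $\lceil c_3(\log\ell)/\epsilon\rceil$ entries. Among the cores contained in $(\mathcal R,\mathcal C)$, return one with the fewest errors on $T$.

The algorithm aborts and returns the empty core as soon as $|\mathcal R|>c_2d\ell$ or $|\mathcal C|>c_2d\ell^2$. We ignore this rule until the end of the analysis.

**Lemma 3.2.** *With probability at least $0.98$, the pair $(\mathcal R,\mathcal C)$ contains a core of error $O(d\epsilon)$.*

*Proof.* We use two claims, whose proofs follow this one.

**Claim 3.3.** *There are a set $R\subseteq\mathcal R$ with $|R|\le d$ and scores $b_1,\dots,b_m\ge0$, depending only on the randomness of Step 1, with these properties.*

- *The average score has expectation at most $12d\epsilon$.*
- *If $\phi\in\mathbb F^m$ is supported on at most $d+1$ columns, all of score at most $\theta$, and $M_{R,[m]}\phi=0$, then $\mathrm{wt}(M\phi)\le3\theta$.*

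**Claim 3.4.** *Fix Steps 1 and 2 and a set $Y\subseteq J$. The expected number of $j\in J$ for which $M_{\mathcal R,j}$ is not spanned by $\{M_{\mathcal R,c}:c\in\mathcal C\setminus Y\}$ is at most $3|Y|$.*

Scan $\mathcal C$ in order of non-decreasing score, and greedily choose a column basis $C$ of $M_{R,\mathcal C}$. Choose $R'\subseteq R$ with $M_{R',C}$ invertible. For $\theta\ge0$ define

$$Z_\theta=\big\{j\in[m]:\ M_{R,j}\notin\mathrm{span}\{M_{R,c}:c\in\mathcal C,\ b_c\le\theta\}\big\}.$$

Suppose $b_j\le\theta$ and $j\notin Z_\theta$. Then $M_{R,j}=M_{R,C}\lambda$ for a vector $\lambda$ supported on columns of score at most $\theta$, and necessarily $\lambda=(M_{R',C})^{-1}M_{R',j}$. By Claim 3.3, the core $(R',C)$ errs on at most a $3\theta$ fraction of column $j$. Integrating over $\theta$, the error of this core is at most

$$\frac3m\sum_jb_j+3\int_0^1\mu(Z_\theta)\,d\theta,\tag{2}$$

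where $\mu$ is the uniform measure on $[m]$.

Let $\hat\mu$ be the empirical measure of $J$. The sets $\{j:M_{R,j}\notin W\}$, for subspaces $W$, have at most $(2eL/d)^d$ traces on $2L$ points, because a trace is determined by a basis of the points inside $W$. Apply Fact 2.2 with $x=d\epsilon$. With probability at least $0.99$, we get $\mu(Z_\theta)\le2\hat\mu(Z_\theta)+d\epsilon$ for all $\theta$.

Now apply Claim 3.4 with $Y=\{j\in J:b_j>\theta\}$. Since $J$ is independent of the scores,

$$\mathbb E\int_0^1\hat\mu(Z_\theta)\,d\theta\le3\,\mathbb E\Big[\frac1L\sum_{j\in J}b_j\Big]\le36d\epsilon .$$

By Markov's inequality, (2) is $O(d\epsilon)$ with probability at least $0.98$. ∎

*Proof of Claim 3.3.* Scan $R_0,\dots,R_\ell$ in this order, and let $R$ be the greedy basis of the corresponding rows of $\tilde M$. Put $\alpha_0=1$. For $1\le l\le\ell+1$, let $\alpha_l$ be the fraction of rows of $\tilde M$ outside the span of its rows in $I_0\cup\dots\cup I_{l-1}$.

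Apply Fact 2.1 to random rows of $\tilde M$. We have $\mathbb E\alpha_l\le p(a_{l-1})$, and monotonicity gives $\sum_la_lp(a_l)\le2\sum_ap(a)\le2d$. Hence

$$\sum_{l=0}^{\ell}a_l\,\mathbb E\alpha_l\le5d,\qquad\mathbb E\alpha_{\ell+1}\le d/a_\ell\le d\epsilon.\tag{3}$$

Call column $j$ *$l$-bad* if $E_{I_l,j}\ne0$, or if $M_{I_l,j}$ lies outside the column span of $M_{I_l,J_l}$. For a random $j$, the first event has probability at most $a_l\epsilon$. To bound the second event in the absence of the first, fix $I_l$. Apply Fact 2.1 to the vector that equals $\tilde M_{I_l,j}$ when $E_{I_l,j}=0$, and equals zero otherwise. This gives probability at most $d/|J_l|\le a_l\epsilon$. So a random column is $l$-bad with probability at most $2a_l\epsilon$, independently of $\alpha_l$.

Define

$$b_j=d\cdot\mathrm{wt}(E_{[n],j})+\alpha_{\ell+1}+\sum_{l=0}^{\ell}\alpha_l\,\mathbf 1[j\text{ is }l\text{-bad}].$$

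By (3), the expected average score is at most $d\epsilon+d\epsilon+10d\epsilon$.

Let $\phi\ne0$ be as in the claim. The first term of the score gives $\mathrm{wt}(E\phi)\le(d+1)\theta/d\le2\theta$. Let $l^*$ be the least index with $\alpha_{l^*}\le\theta$, which exists because of the second term. For $l<l^*$, no column in the support of $\phi$ is $l$-bad, so $M\phi$ and $\tilde M\phi$ agree on $I_l$.

It follows that $\tilde M\phi$ vanishes on the rows of $R$ taken from $R_0,\dots,R_{l^*-1}$. By the greedy choice it vanishes on all of these sets, and so does $M\phi$. For $l<l^*$, the restriction of $M\phi$ to $I_l$ lies in the column span of $M_{I_l,J_l}$ and vanishes on the row basis $R_l$, so it is zero. Thus $\tilde M\phi$ vanishes on $I_0\cup\dots\cup I_{l^*-1}$, and $\mathrm{wt}(\tilde M\phi)\le\alpha_{l^*}\le\theta$. ∎

*Proof of Claim 3.4.* We adapt the sampling argument of [KKT95]. Zero vectors are always spanned, and $G_0\subseteq\mathcal C$. Let $h\ge1$, and recall that $B^{(h-1)}$ spans $G_h$.

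Start with the span $W$ of $B^{(h-1)}\setminus Y$, and scan $G_h\setminus Y$. Whenever the current vector lies outside $W$, reveal its coin, and add it to $W$ if the coin selects it. There are at most $|B^{(h-1)}\cap Y|$ additions, and each revealed coin causes one with probability $2^{-h}$. The expected number of revealed coins is therefore at most

$$2^h\,\mathbb E|B^{(h-1)}\cap Y|=2|G_{h-1}\cap Y|.$$

Every element of $G_h\setminus Y$ whose coin was not revealed is spanned by $\mathcal C\setminus Y$. Sum over $h$, and add $|Y|$ for the elements of $Y$ itself. ∎

*Proof of Theorem 1.3.* Since $2^{-l}/\epsilon\ge1/2$, each rectangle in Step 1 has at most $2d/\epsilon$ entries. Its rank is at most $d+\|E_{I_l,J_l}\|$, so $\mathbb E|\mathcal R|\le3d(\ell+1)$. By (1) with $t_0=\lceil L/d\rceil$,

$$\mathbb E|\mathcal C|\le2\,\mathbb E\sum_h2^{-h}|G_h|\le4\,\mathbb E\sum_j\frac1{\mathrm{lev}(j)}=O(d\ell^2).$$

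The algorithm therefore aborts with probability at most $0.01$. Otherwise Step 4 examines $\ell^{O(d)}$ cores.

By Markov's inequality, the core of Lemma 3.2 errs on an $O(d\epsilon)$ fraction of $T$ with probability at least $0.99$. By Fact 2.2 with $x=d\epsilon$, with probability at least $0.99$ every examined core has error at most twice its error rate on $T$, plus $d\epsilon$. So the output has error $O(d\epsilon)$ with probability at least $0.95$.

The number of entries read is

$$O(d\ell/\epsilon)+|\mathcal R|L+|T|(|\mathcal R|+|\mathcal C|+1)=O(d\ell^3/\epsilon).$$

Steps 1–3, and the evaluation of each core, take time $\mathrm{poly}(d\ell)/\epsilon$. The total time is $\ell^{O(d)}/\epsilon$. ∎

### 3.2 Reconstruction from Two Decoders

We turn to Theorem 1.2. Its data structure replaces interpolation by weighted decoding.

**Definition 3.5.** A *column decoder* $D$ of size $k$ consists of at most $k$ column indices $c$, each with a vector $v_c\in\mathbb F^d$ and a positive integer weight. It assigns to row $i$ a vector $u_i\in\mathbb F^d$ that minimizes the total weight of the violated equations $\langle u_i,v_c\rangle=M_{i,c}$. These vectors are the rows of $U^D\in\mathbb F^{n\times d}$. A *row decoder* $D'$ is defined symmetrically and gives $V^{D'}\in\mathbb F^{d\times m}$.

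We fix the minimizer as follows. Add $d$ equations of weight zero, stating that the coordinates of $u_i$ vanish. Solve all nonsingular subsystems of $d$ equations in a fixed order, and take the first best solution. This is a true minimizer. Indeed, a basis of the equations satisfied by any vector $u$ extends to a nonsingular subsystem, whose solution satisfies every equation that $u$ does.

Our output will be $M'=U^DV^{D'}$, which has rank at most $d$. One entry needs at most $2k$ reads and time $\binom{k+d}d\mathrm{poly}(k)$.

**Lemma 3.6 (Main Lemma).** *There is $k=O(d/\gamma^2)$ for which the following holds. Let $M\in\mathbb F^{n\times m}$, let $V\in\mathbb F^{d\times m}$ have columns $v_j$, and let $w\in\mathbb Z_{\ge0}^m$. For $U\in\mathbb F^{n\times d}$ put*

$$e_j(U)=\|M_{[n],j}-Uv_j\|,\qquad\mathrm{cost}_w(U)=\sum_jw_je_j(U),\qquad\mathrm{opt}_w=\min_U\mathrm{cost}_w(U).$$

*Then some column decoder $D$ of size $k$ satisfies $\mathrm{cost}_w(U^D)\le(1+\gamma)\mathrm{opt}_w$. Each of its indices $c$ lies in the support of $w$, and has vector $v_c$ and weight $2^aw_c$ for an integer $0\le a\le11\log_2m$.*

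*Proof.* If $\mathrm{opt}_w=0$, keep a basis of $\{v_j:w_j>0\}$. Otherwise we iterate the next claim, which is proved below.

**Claim 3.7.** *Suppose that $\mathrm{opt}_w>0$ and that $w$ has support size $p$, and put $\beta=16\kappa\sqrt{d/p}$. There are weights $w'_j\in\{0,w_j,2w_j\}$, with support size at most $15p/16$, such that*

$$\mathrm{opt}_{w'}\le(1+41\beta)\,\mathrm{opt}_w\qquad\text{and}\qquad\mathrm{cost}_{w'}(U)\ge(1-41\beta)\,\mathrm{cost}_w(U)\ \text{ for all }U.$$

Apply the claim as long as the support size exceeds $k$. This takes at most $11\log_2m$ rounds. The support sizes decrease geometrically, so the values $41\beta$ sum to $O(\sqrt{d/k})$, which is at most $\gamma/8$ for a suitable $k=O(d/\gamma^2)$. In particular the optimum stays positive.

Let $D$ be the decoder with the final weights. Then $U^D$ minimizes the final cost, because this minimization splits by rows. Chaining the inequalities gives

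$$\mathrm{cost}_w(U^D)\le(1-\gamma/8)^{-2}\,\mathrm{opt}_w\le(1+\gamma)\,\mathrm{opt}_w.\qquad∎$$

*Proof of Claim 3.7.* Let $U^*$, with rows $u_i^*$, attain $\Lambda=\mathrm{opt}_w$. Let $H$ be the set of $j$ in the support of $w$ with $w_je_j(U^*)\le2\Lambda/p$. Then $|H|\ge p/2$. Choose a real $W\ge\max_jw_j$ for which $t=npW/(16\Lambda)$ is an integer. For $z=(i,\tau)\in[n]\times[0,W]$ and $u\in\mathbb F^d$, define

$$Y_z(u)=\{j\in H:\ w_j\ge\tau,\ \langle u,v_j\rangle\ne M_{i,j}\}.$$

For uniform $z$, every $j\in H$ and every matrix $U$ with rows $u_i$,

$$\Pr_z[j\in Y_z(u_i)]=\frac{w_je_j(U)}{nW}.\tag{4}$$

Draw independent uniform $z_r=(i_r,\tau_r)$ for $r\in[t]$. For $0\le l\le t$ let

$$\mathcal F_l=\big\{Y_{z_1}(y_1)\cup\dots\cup Y_{z_l}(y_l):\ y_1,\dots,y_l\in\mathbb F^d\big\},$$

so that $\mathcal F_0=\{\emptyset\}$.

*Each $\mathcal F_l$ has VC-dimension at most $d$.* Take any $d+1$ elements of $H$, ordered by non-increasing weight. One of them, $j$, satisfies $v_j=\sum_{c\in B}\lambda_cv_c$, where $B$ is the set of earlier elements. Consider a member of $\mathcal F_l$ that is disjoint from $B$. If $\tau_r>w_j$, then $j\notin Y_{z_r}(y_r)$. If $\tau_r\le w_j$, then $\tau_r\le w_c$ for all $c\in B$. In that case $\langle y_r,v_c\rangle=M_{i_r,c}$ for all $c\in B$, and so

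$$\langle y_r,v_j\rangle=\sum_{c\in B}\lambda_cM_{i_r,c}.$$

The right side does not depend on $y_r$. Hence all members disjoint from $B$ agree on whether they contain $j$, and the $d+1$ elements are not shattered.

*The new weights.* Draw independent uniform signs $\sigma_j$ for $j\in H$, and let $g(X)=\sum_{j\in X}(\sigma_j-\beta)$. Let $X_l$ maximize $g$ over $\mathcal F_l$, with a fixed rule for ties. Put $X=X_l$ for an independent uniform $l\in\{0,\dots,t-1\}$, and define

$$w'_j=\begin{cases}(1-\sigma_j)w_j&\text{if }j\in H\setminus X,\\ w_j&\text{otherwise.}\end{cases}$$

*The support shrinks.* The set $X^*=\bigcup_{r\le l}Y_{z_r}(u^*_{i_r})$ belongs to $\mathcal F_l$ and is independent of the signs. By (4), $\mathbb E|X^*|\le t\Lambda/(nW)=p/16$. Fact 2.3 gives

$$-\beta p/16\le\mathbb Eg(X^*)\le\mathbb Eg(X)\le\kappa\sqrt{dp}-\beta\,\mathbb E|X|.$$

Since $\kappa\sqrt{dp}=\beta p/16$, we get $\mathbb E|X|\le p/8$. The number of weights that become zero thus has expectation at least $|H|/2-p/8\ge p/8$. It never exceeds $p$, so it is at least $p/16$ with probability at least $1/16$.

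*The costs are preserved.* For a fresh uniform $z$, let

$$G=nW\cdot\mathbb E_z\max_ug\big(Y_z(u)\setminus X\big).$$

By (4), every $U$ satisfies

$$\mathrm{cost}_w(U)-\mathrm{cost}_{w'}(U)=\sum_{j\in H\setminus X}\sigma_jw_je_j(U)\le\beta\,\mathrm{cost}_w(U)+G.\tag{5}$$

For each $r<t$ and each $u$, the set $X_r\cup Y_{z_{r+1}}(u)$ belongs to $\mathcal F_{r+1}$. Therefore

$$g(X_{r+1})-g(X_r)\ge\max_ug\big(Y_{z_{r+1}}(u)\setminus X_r\big).$$

Here $z_{r+1}$ is independent of $X_r$ and the signs. Taking expectations and averaging over $r$, the left side telescopes, and Fact 2.3 yields

$$\mathbb EG\le\frac{nW}t\,\mathbb Eg(X_t)\le\frac{16\Lambda}p\,\kappa\sqrt{dp}=\beta\Lambda.$$

Next let $P=|\mathrm{cost}_{w'}(U^*)-\Lambda|$. Apply Fact 2.3 to the complements in $H$ of the members of $\mathcal F_l$. By the definition of $H$, this gives $\mathbb EP\le(2\Lambda/p)\kappa\sqrt{dp}=\beta\Lambda/8$.

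Taking $U=U^*$ in (5) shows that $G+P+\beta\Lambda\ge0$. So $\Gamma=G+2P+\beta\Lambda$ satisfies $\Gamma\ge\max\{G,P\}\ge0$, and $\mathbb E\Gamma\le\frac94\beta\Lambda$. By Markov's inequality, $\Pr[\Gamma>40\beta\Lambda]<1/16$.

Hence there is an outcome in which at least $p/16$ weights become zero and $G,P\le40\beta\Lambda$. The bound on $P$ gives the first inequality of the claim. The bound on $G$, together with (5) and $\Lambda\le\mathrm{cost}_w(U)$, gives the second. ∎

#### 3.2.1 Proof of the main theorem

By rescaling $\gamma$, it suffices to achieve error $(1+O(\gamma))\epsilon$ for $\gamma\le1/2$. Let $k\ge d$ be as in Lemma 3.6. With sufficiently large polynomials, set

$$N=\mathrm{poly}(d/\gamma)\,\frac{\log(2/\epsilon)}\epsilon,\qquad h=\mathrm{poly}(d/\gamma)\log N,\qquad\Lambda=(1+\gamma)\epsilon N^2.$$

The preprocessing works inside a random $N\times N$ submatrix $A$ of $M$, and reads only part of it. A decoder for $A$ is also a decoder for $M$. Call it *legal* if it has size $k$ and its weights are powers of two not exceeding $N^{12}$.

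**A sampling subroutine.** We use sensitivity sampling based on a crude solution, in the manner of [FL11, VX12]. Suppose we know a factorization $A^0=U^0V^0$ of inner dimension $d$ with $\|A-A^0\|\le K\Lambda$, where $1\le K=O(d)$. Let $\nu_j$ be the number of entries of column $j$ in which $A$ and $A^0$ differ. Given vectors $x_1,\dots,x_N$ of dimension at most $2d$, peel them and put

$$\rho_j=\frac K{\mathrm{lev}(j)}+\frac{\nu_j}\Lambda .$$

By (1), $\sum_j\rho_j=O(d^2\log N)$. Let $p_j\ge1/N$ be $\min\{1,h\rho_j\}$ rounded up to a power of two. The subroutine SAMPLE draws independent weights, with $w_j=1/p_j$ with probability $p_j$ and $w_j=0$ otherwise. It reads all columns of nonzero weight.

The numbers $\nu_j$ are unknown, so we implement this as follows. Let $\lambda=2\ln(100N)$. Independently mark each entry with probability $\min\{1,\lambda h/\Lambda\}$, and each column $j$ with probability $\min\{1,\lambda hK/\mathrm{lev}(j)\}$. Read the marked entries. Read a whole column if it is marked, or if it has a marked entry in which $A$ and $A^0$ differ. Column $j$ is read with probability

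$$p'_j\ge1-e^{-\lambda h\rho_j}\ge1-e^{-\lambda p_j/2}\ge p_j\big(1-\tfrac1{100N}\big).$$

Once it is read we know $p_j$ and $p'_j$, and we keep it with probability $\min\{1,p_j/p'_j\}$. The resulting weights are within total variation distance $0.01$ of the desired ones.

In expectation, at most $\lambda h/\epsilon$ entries are marked and $O(\lambda hd^2\log N)$ columns are read. We abort and output zero if either count exceeds $100$ times its bound. Altogether, the implementation adds at most $0.03$ to the failure probability of each call.

**Algorithm 2 (Preprocessing for Theorem 1.2).**

1. Draw $N$ rows and $N$ columns of $M$, defining $A$.
2. Run the algorithm of Theorem 1.3 on $A$ with parameter $\min\{1,(1+\gamma)\epsilon\}$. Compute factors $U^0,V^0$ of its output by reading at most $2dN$ entries.
3. Run SAMPLE with the columns of $V^0$ as the vectors, obtaining $w$. For $U\in\mathbb F^{N\times d}$ let $f^U_j=\min_v\|A_{[N],j}-Uv\|$. Among the legal column decoders with indices in the support of $w$, choose $D$ minimizing $\langle w,f^{U^D}\rangle$. Let $\hat U=U^D$, with rows $\hat u_i$.
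4. Run SAMPLE on the rows of $A$, with the rows of $[U^0\ \hat U]$ as the vectors, obtaining $w'$. For $V\in\mathbb F^{d\times N}$ let $g^V_i=\|A_{i,[N]}-\hat u_iV\|$. Among the legal row decoders with indices $i$ in the support of $w'$ and vectors $\hat u_i$, choose $D'$ minimizing $\langle w',g^{V^{D'}}\rangle$.
5. Store $D$ and $D'$.

The two minimizations involve only columns and rows that SAMPLE has read. Correctness rests on the following lemmas.

**Lemma 3.8 (Completeness).** *With probability at least $0.85$, the stored decoders satisfy $\|A-U^DV^{D'}\|\le(1+O(\gamma))\Lambda$.*

**Lemma 3.9 (Soundness).** *With probability at least $0.99$, every pair of legal decoders whose product errs on a $\delta$ fraction of $A$ errs on at most a $(1+O(\gamma))\delta+O(\gamma\epsilon)$ fraction of $M$.*

Together they give $\Delta(M,M')\le(1+O(\gamma))\epsilon$ with probability more than $2/3$. The bounds on $s$, $q_{\rm query}$ and $t_{\rm query}$ follow from $k=O(d/\gamma^2)$, storing each weight by its exponent. The preprocessing reads $N\cdot\mathrm{poly}(d/\gamma)\log^3N$ entries, as required.

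Over a finite field, Steps 3 and 4 enumerate $(|\mathbb F|^d\gamma^{-1}\log N)^{O(k)}$ decoders. Each is evaluated in time $N\cdot2^{O(k)}|\mathbb F|^d\,\mathrm{poly}(d/\gamma,\log N)$. This gives the stated $t_{\rm prep}$, and proves Theorem 1.2 subject to the two lemmas. Their proofs use two further claims.

**Claim 3.10.** *Fix the indices and weights of decoders $D,D'$ of size $k$, and let their vectors vary.*

*(a) On any $2N$ entries of $M$, the set where $U^DV^{D'}$ errs takes at most $N^{\mathrm{poly}(k)}$ values.*

*(b) For the matrix $A$, the vector $f^{U^D}$ takes at most $N^{\mathrm{poly}(k)}$ values.*

*Proof.* Treat the at most $2kd$ coordinates of the vectors as variables. For each row $i$ and each of the at most $4^k$ subsystems $B$, Cramer's rule gives the candidate solution $y_{i,B}/q_B$, where $q_B$ and the coordinates of $y_{i,B}$ are polynomials of degree at most $d$. The subsystem selected for row $i$ is determined by which of the polynomials $q_B$ and $\langle y_{i,B},v_c\rangle-M_{i,c}q_B$ vanish. The same holds for $D'$, with polynomials $y'_{j,B'}$ and $q'_{B'}$.

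For (a), take these polynomials for the given entries $(i,j)$, and add all polynomials $\langle y_{i,B},y'_{j,B'}\rangle-M_{i,j}q_Bq'_{B'}$.

For (b), take them for all rows of $A$. For each $j$, add all minors of the matrix with rows $(y_{i,B},A_{i,j}q_B)$, indexed by the pairs $(i,B)$. Their zero pattern determines, for every set $I$ of rows, whether the system $U^D_{I,[d]}v=A_{I,j}$ is solvable. It therefore determines $f^{U^D}_j$.

In both cases there are $(4^kN)^{O(d)}$ polynomials of degree $O(d^2)$, and Fact 2.4 applies. ∎

In particular, over an infinite field Step 3 only needs one point that realizes each feasible zero pattern, for the polynomials that involve the sampled columns. This is the only use of the oracle mentioned in Section 1.1.

**Claim 3.11.** *Let $f,f^0\in\mathbb R_{\ge0}^N$ satisfy $|f_j-f^0_j|\le\nu_j$. Suppose that $f^0_j\le\sum_{c\in B}f^0_c$ whenever $x_j\in\mathrm{span}\{x_c:c\in B\}$. Put $\Sigma=\sum_jf_j$. With probability at least $1-2e^{-\gamma^2h/3}$, the ideal weights of SAMPLE satisfy*

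$$|\langle w,f\rangle-\Sigma|\le\gamma(\Sigma+\Lambda).\tag{6}$$

*Proof.* The vector $x_j$ is spanned by each of $\mathrm{lev}(j)$ disjoint sets, so $f^0_j\le(\Sigma+K\Lambda)/\mathrm{lev}(j)$. Hence $f_j\le\rho_j(\Sigma+\Lambda)$. The terms $w_jf_j$ with $p_j=1$ are constant. The others lie in $[0,b]$ for $b=(\Sigma+\Lambda)/h$, and their total variance is at most $b\Sigma$. Bernstein's inequality gives the claim. ∎

*Proof of Lemma 3.8.* The fraction of noisy entries in $A$ has mean at most $\epsilon$. Its variance is at most $2\epsilon/N$, because entries that share no row or column are independent. By Chebyshev's inequality, with probability at least $0.99$ there is a factorization of inner dimension $d$ with $\|A-U^*V^*\|\le\Lambda$. We may assume that each column of $V^*$ is optimal for $U^*$. Step 2 then gives $\|A-A^0\|\le K\Lambda$ with probability at least $0.95$.

In Step 3, Claim 3.11 applies to every $f^U$, with $f^0_j=\min_v\|A^0_{[N],j}-Uv\|$. There are $N^{O(k)}$ choices of legal indices and weights. By Claim 3.10(b) and the choice of $h$, with probability at least $0.99$ inequality (6) holds for $f^{U^*}$ and for $f^{U^D}$ for every legal $D$.

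Lemma 3.6, applied to $A$, $V^*$ and $w$, shows that one of the candidates in Step 3 satisfies

$$\langle w,f^{U^D}\rangle\le(1+\gamma)\langle w,f^{U^*}\rangle\le(1+\gamma)(1+2\gamma)\Lambda.$$

The chosen decoder is at least as good. By (6), there is then a matrix $\bar V$ with $\|A-\hat U\bar V\|\le(1+O(\gamma))\Lambda$.

In Step 4, Claim 3.11 applies to every $g^V$, with comparison vector $g^0_i=\|A^0_{i,[N]}-\hat u_iV\|$. Indeed, $A^0_{i,[N]}-\hat u_iV$ is a linear function of row $i$ of $[U^0\ \hat U]$. With probability at least $0.99$, inequality (6) holds for $g^{\bar V}$ and for all $N^{O(k)}$ legal row decoders with vectors $\hat u_i$.

Lemma 3.6, applied to $A^T$, $\hat U^T$ and $w'$, shows that the chosen $D'$ satisfies

$$\langle w',g^{V^{D'}}\rangle\le(1+\gamma)\langle w',g^{\bar V}\rangle\le(1+O(\gamma))\Lambda.$$

One more use of (6) gives the lemma. The failure probabilities, including those of the two implementations of SAMPLE, sum to at most $0.14$. ∎

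*Proof of Lemma 3.9.* Fix the weights of the two decoders and the positions of their indices in $A$, in one of $N^{O(k)}$ ways. Extend the positions to exactly $k$ rows and $k$ columns, and condition on the rows and columns of $M$ drawn there.

Following Hoeffding's treatment of U-statistics [Hoe63], split the remaining $(N-k)\times(N-k)$ submatrix into $N-k$ cyclic diagonals. Each diagonal is a sample of $N-k$ independent uniform entries of $M$. Apply Fact 2.2 to each diagonal, with $x=\gamma^2\epsilon$ and the error sets of Claim 3.10(a). The total failure probability, over all choices and diagonals, is at most

$$N^{\mathrm{poly}(k)}e^{-\gamma^2\epsilon(N-k)/4}\le0.01.$$

Averaging over the diagonals, the error $\mu$ on $M$ satisfies

$$\mu\le\Big(\frac N{N-k}\Big)^2\delta+\gamma\sqrt{\epsilon\mu}\le(1+O(\gamma))\delta+\frac\gamma2(\epsilon+\mu).$$

Rearranging proves the lemma. ∎

## 4 A Lower Bound for the Query Phase

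We now prove Theorem 1.4. Fix a reconstructor and write $q=q_{\rm query}$. Say that it *succeeds* if $\Delta(M,M')\le(1+\gamma)\epsilon$. We let $n\to\infty$ with all other parameters fixed, and absorb rounding into $o(1)$ terms.

### 4.1 Finite Fields

Let $Q=|\mathbb F|$, $\eta=20\gamma\le1/200$ and $\rho=(1-\eta)(1-1/Q)$. Draw independent uniform $u_i,v_j\in\mathbb F^d$ for $i,j\in[n]$, and put $\tilde M_{i,j}=\langle u_i,v_j\rangle$. Independently for each entry, let $M_{i,j}$ equal $\tilde M_{i,j}$ with probability $\eta$, and be uniform otherwise.

There are at most $Q^{2dn}$ matrices $M'$ of rank at most $d$. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy

$$\big|\Delta(M,M')-\rho-\eta\Delta(\tilde M,M')\big|\le n^{-1/3}.$$

Append zero rows until there are $\lceil n(\rho+n^{-1/3})/\epsilon\rceil$ rows, so that the input is $\epsilon$-close to rank at most $d$. A successful output has distance at most $(1+\gamma)\rho+o(1)$ from $M$ on the original block. Its distance from $\tilde M$ there is thus at most $\gamma/\eta+o(1)$. For a uniform entry of the block,

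$$\Pr[M'_{i,j}=\langle u_i,v_j\rangle]\ge\tfrac23\cdot\tfrac{19}{20}-o(1).\tag{7}$$

Condition on $(i,j)$ and on all randomness except $u_i$, $v_j$ and the entries of row $i$ and column $j$. This determines whether the preprocessing reads that row or column, which happens with probability $o(1)$. Assume it does not, so the data structure is fixed. At a cost of $\eta$ in probability, assume also that $M_{i,j}$ was drawn uniformly, and fix its value.

The query phase is now a decision tree. We may assume it reads exactly $q$ distinct other entries of row $i$ and column $j$ within the block. Given $(u_i,v_j)=(u,v)$, an answer sequence $z\in\mathbb F^q$ has probability $Q^{-q}f_z(u)g_z(v)$. Here each answer contributes to $f_z$ or $g_z$ the factor

$$1-\eta+\eta Q\cdot\mathbf 1[\text{the answer agrees with }\tilde M].$$

For a uniform answer, this factor has mean square $1+\eta^2(Q-1)$. Hence $\mathbb E_z[f_z(u)^2g_z(v)^2]\le e^{\eta^2Qq}$ for uniform $z$.

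For a nontrivial additive character $\chi$, the matrix $(\chi(\langle u,v\rangle))_{u,v}$ has orthogonal rows. As in [CG88], this gives

$$\big|\mathbb E_{u,v}f_z(u)g_z(v)\chi(\langle u,v\rangle)\big|\le Q^{-d/2}\big(\mathbb E_{u,v}f_z(u)^2g_z(v)^2\big)^{1/2}.$$

Expand the indicator of a correct output in characters, and apply Cauchy–Schwarz over $z$. The tree is correct with probability at most $1/Q+Q^{-d/2}e^{\eta^2Qq/2}$. Comparing with (7), the second term is at least $1/8$. Therefore

$$q\ge\frac{(d-6)\ln2}{400\,Q\gamma^2}.\qquad∎$$

### 4.2 Infinite Fields

Let $L=\lfloor(14\gamma)^{-2}\rfloor$, and let $a=\mathbb E|\sigma_1+\dots+\sigma_L|/(4L)$ for independent uniform signs. Comparing second and fourth moments gives $\mathbb E|\sum_l\sigma_l|\ge\sqrt{L/3}$. Hence $1/4\ge a\ge1/(7\sqrt L)\ge2\gamma$.

We build an $n\times n$ input. Half of the columns are split into $dL$ equal groups, indexed by $(t,l)\in[d]\times[L]$. For a column $j$ in group $(t,l)$, let $v_j$ be the $t$-th unit vector. Each remaining column, called a *mixing* column, gets a distinct $\xi_j\in\mathbb F$ and the vector $v_j=(1,\xi_j,\dots,\xi_j^{d-1})$. There are two kinds of rows.

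- A $\pi$ fraction of the rows are *hard*. Each has its own uniform $x\in\{0,1\}^{d\times L}$, and has entries $x_{t,l}$ in group $(t,l)$ and $\xi_j^d$ in mixing column $j$.
- The other rows are split evenly into $d$ types. A row of type $t$ has entries $(v_j)_t$.

Fit each hard row by $(\langle u,v_j\rangle)_j$, where $u_t$ is the majority of $x_{t,1},\dots,x_{t,L}$. With probability $1-o(1)$, the average error on the hard rows is at most $3/4-a+o(1)$, and the other rows are fitted exactly. So for a suitable $\pi=\epsilon/(3/4-a)-o(1)$, the input is $\epsilon$-close to rank $d$ with probability $1-o(1)$.

Let $\mathcal S$ be the event of success. On $\mathcal S$, the output has average error at most $(1+\gamma)(3/4-a)+o(1)\le3/4-a/2$ on the hard rows. Pick a uniform hard row $i$, with string $x$, and put $Z=\max\{0,\,3/4-\Delta(M_{i,[n]},M'_{i,[n]})\}$. Then

$$\mathbb E[Z\mathbf 1_{\mathcal S}]\ge a/3-o(1).\tag{8}$$

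Pick also a uniform row $r_t$ of each type $t$. Call column $j$ *pinned* if the queries $(r_1,j),\dots,(r_d,j)$ return $v_j$, and neither they nor the preprocessing read row $i$. Let $\beta$ be the fraction of columns that are not pinned. On $\mathcal S$ the total error is at most $2\epsilon$, and each type occupies at least a $1/(2d)$ fraction of the rows. Hence $\mathbb E[\beta\mathbf 1_{\mathcal S}]\le4d\epsilon+o(1)$.

Condition on everything except $x$. This determines the set of pinned columns. If $\beta>1/4$, then $Z\le3\beta$, so suppose $\beta\le1/4$. Then at least $n/4$ mixing columns are pinned, and rows $r_1,\dots,r_d$ of $M'$ are independent on them. Since $M'$ always has rank at most $d$, there is a vector $u(x)$ with $M'_{i,j}=\langle u(x),v_j\rangle$ for all pinned $j$.

Two distinct values of $u(x)$ give equal entries in fewer than $d$ mixing columns, and there are at most $4^{dL}$ pairs of values. For large $n$, some pinned mixing column therefore separates all of them. The single query for that entry determines $u(x)$, so $u(x)$ is computed by a decision tree that reads at most $q$ bits of $x$.

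Put $\zeta_t=1$ if $u(x)_t=1$, and $\zeta_t=-1$ otherwise. We have $\langle u(x),v_j\rangle=\xi_j^d$ in at most $d$ mixing columns, so

$$Z\le\beta+o(1)+\frac1{4dL}\Big|\sum_{t,l}\zeta_t(2x_{t,l}-1)\Big|.$$

Given the leaf of the tree, the unread bits are uniform. Their part of the sum has expected absolute value at most $\sqrt{dL}$. For the bits that are read, let $S_t$ be the sum of the signs $2x_{t,l}-1$ with first index $t$. Each read increases $\sum_tS_t^2$ by one in expectation, so $\mathbb E\sum_t|S_t|\le\sqrt{dq}$.

Combining these bounds with (8) and letting $n\to\infty$,

$$\frac1{21\sqrt L}\le12d\epsilon+\frac1{4\sqrt{dL}}+\frac{\sqrt{dq}}{4dL}.$$

Since $\epsilon\le\gamma/(72d)$ and $d\ge441$, each of the first two terms on the right is at most $1/(84\sqrt L)$. Thus $q\ge(2/21)^2dL=\Omega(d/\gamma^2)$, which completes the proof of Theorem 1.4. ∎
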